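# A Seventh-Root Law for the Convergence Region of the Hybrid Modified Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The HmodADS method combines a curvature estimate computed from function values, a second step size and Khan's hybridization factor $\alpha$. We determine, up to absolute constants, when it converges globally on functions whose Hessian lies between $mI$ and $MI$. We assume that backtracking is performed along $-\alpha g_k$ and that $\alpha(1+M)<2$, so that the method converges on every quadratic of the class. Let $\varepsilon=2-\alpha(1+m)$. If $M/m-1\le c\,\varepsilon^{1/7}$, the method converges linearly on the whole class, in every dimension. If $M/m-1\ge C\varepsilon^{1/7}$, it cycles on a smooth function of two variables. The previously available condition was linear in $\varepsilon$. For $M/m$ below an absolute constant greater than one, the obstruction is absent in one dimension, and also when the curvature estimate is replaced by the Barzilai–Borwein quotient.

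**Keywords:** gradient descent; accelerated gradient methods; hybridization; global convergence; periodic orbits

**MSC:** 90C30; 90C25; 65K05; 37N40

## 1. Accelerated Gradient Schemes and Their Convergence Regions

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
where $f$ belongs to the class $\mathcal F(m,M)$ of twice continuously differentiable functions with $mI\preceq\nabla^2f\preceq MI$. Here $0<m\le M$ are arbitrary, and $\kappa=M/m$. A gradient method has the form
$$x_{k+1}=x_k-s_kg_k,\qquad g_k=\nabla f(x_k).$$

Barzilai and Borwein [2] took $1/s_{k+1}=\Gamma^{BB}(x_k,x_{k+1})$, where
$$\Gamma^{BB}(x,y)=\frac{(\nabla f(y)-\nabla f(x))^T(y-x)}{\|y-x\|^2}.$$
Raydan [3] proved that this rule converges on all strictly convex quadratics. Yang and Yuan [4] recently found its sharp asymptotic rate, both on quadratics and locally on nonlinear problems. Global convergence can fail: Burdakov, Dai and Huang [5] gave a uniformly convex function of one variable on which the rule has a cycle of length four.

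A second family of methods estimates curvature from function values; see Dai, Yuan and Yuan [6]. The SM method of Stanimirović and Miladinović [7] uses the acceleration parameter
$$\gamma_{k+1}=\Gamma(x_k,x_{k+1}),\qquad \Gamma(x,y)=2\,\frac{f(y)-f(x)-\nabla f(x)^T(y-x)}{\|y-x\|^2}.\tag{1}$$
The two quotients agree on quadratics. The modADS method [8] adds a second step size. Petrović, Vučetić and Jovanović Spasojević [1] applied Khan's hybridization [9] to modADS and obtained the HmodADS iteration
$$x_{k+1}=x_k-\alpha\,(t_k\gamma_k^{-1}+t_k^2)\,g_k.\tag{2}$$
Here $t_k$ is found by backtracking and $1<\alpha<2$. We also allow $\alpha=1$, which gives modADS.

Theorem 1 of [1] asserts linear convergence on every uniformly convex function. Its proof applies the backtracking inequality to $x_{k+1}$, which is not the point that was tested, and we shall see that a restriction is necessary. Put
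$$\mu(\gamma)=2-\alpha(1+\gamma),\qquad \varepsilon=\mu(m).$$
The contraction factor for quadratics in Theorem 2 of [1] is below one exactly when $\alpha M(1+1/m)<2$, that is, when
$$\kappa-1<\frac{\varepsilon}{2-\varepsilon}.\tag{3}$$
This condition keeps every step below $2/M$, so it is sufficient on all of $\mathcal F(m,M)$. We know of no better global condition for the iteration studied here.

We show how far (3) can be improved. Let backtracking be performed along $-\alpha g_k$, and assume
$$\mu(M)>0.\tag{4}$$
Condition (4) follows from (3), and it gives convergence on quadratics for every $\kappa$ (Section 5). We prove that there are absolute constants $c,C>0$ with the following properties.

- If $\kappa-1\le c\,\varepsilon^{1/7}$, then HmodADS converges linearly for every $f\in\mathcal F(m,M)$, from every point and in every dimension (Theorem 1).
- If $\kappa-1\ge C\varepsilon^{1/7}$ and $n\ge2$, then it cycles on some $C^\infty$ function in $\mathcal F(m,M)$ (Theorem 2).

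For small $\varepsilon$, our cycles are slightly irregular star polygons with about $\varepsilon^{-4/7}$ vertices. Prescribing a planar orbit and then interpolating a function through it follows the approach of Goujaud, Taylor and Dieuleveut [10] to the heavy-ball method. Their regular polygons cannot serve here: on a rotationally symmetric orbit all function values are equal, so (1) gives $s\gamma=2$, which (4) excludes.

## 2. The Hybrid Method and a Two-Step Identity

Fix $\alpha\in[1,2)$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. The method consists of the following steps.

1. Choose $x_0$, and set $\gamma_0=1$ and $k=0$.
2. Stop if $g_k=0$. Otherwise put $d_k=-\alpha g_k$.
3. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k$.
4. Compute $x_{k+1}$ from (2) and $\gamma_{k+1}$ from (1).
5. Increase $k$ by one and return to Step 2.

By Taylor's theorem, $\gamma_k\in[m,M]$ for $k\ge1$. The safeguard of [1] against negative $\gamma_k$ is therefore never used.

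The direction in Step 2 is one of the two analyzed in Lemma 2 of [1]. All our results also hold for $d_k=-g_k$, with the same proofs. We make no claim for the other direction in [1], namely $-\alpha\gamma_k^{-1}g_k$.

**Proposition 1.** *If $\alpha M\le2(1-\sigma)$, and in particular if (4) holds, then $t_k=1$ for all $k$. Hence $x_1=x_0-2\alpha g_0$, and for $k\ge1$*
$$x_{k+1}=x_k-\frac{g_k}{u_k},\qquad \gamma_k=(2-\varepsilon_k)u_k,\qquad \varepsilon_k=\mu(\gamma_k).\tag{5}$$

**Proof.** We have $f(x_k-\alpha g_k)\le f(x_k)-\alpha(1-\alpha M/2)\|g_k\|^2$, so $t=1$ is accepted. Condition (4) gives $\alpha M<2-\alpha\le1$. ∎

Under (4) we have $0<\mu(M)\le\varepsilon_k\le\varepsilon<1$. When $\varepsilon$ and $\kappa-1$ are small, each step is nearly a reflection through the minimizer, so it is natural to compare $x_{k+2}$ with $x_k$. Write $f_k=f(x_k)$ and
$$\Delta_k=x_{k+1}-x_k,\qquad a_k=\|\Delta_k\|^2,\qquad w_k=x_{k+2}-x_k,$$
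$$\xi_k=u_{k+1}-u_k,\qquad p_k=u_{k+2}-u_k.$$
In this notation, (1) reads
$$2(f_{k+1}-f_k)=a_k(\gamma_{k+1}-2u_k).\tag{6}$$
Define $b_k$ by
$$2(f_{k+2}-f_k)=u_k(a_{k+1}-a_k)+b_ka_k.\tag{7}$$
For constant $u_k=u$, the number $b_ka_k$ is the increment of $2f_k+2f_{k+1}-ua_k$. Two-step energies of this kind are known from the theory of iterated-map networks [11].

The next two lemmas are algebraic. The sequences in them need not come from a function.

**Lemma 1.** *If $g_k=-u_k\Delta_k$ and (7) holds, then*
$$2(f_{k+2}-f_k-g_k^Tw_k)=b_ka_k+u_k\|w_k\|^2.\tag{8}$$
*If (6) holds at the indices $k$ and $k+1$, with $\gamma_j=(2-\varepsilon_j)u_j$, then (7) is equivalent to*
$$a_{k+1}\,(u_k+2\xi_k-2p_k+\varepsilon_{k+2}u_{k+2})=a_k\,(u_k+2\xi_k-\varepsilon_{k+1}u_{k+1}-b_k).\tag{9}$$

**Proof.** Since $w_k-\Delta_k=\Delta_{k+1}$, we have $2\Delta_k^Tw_k=\|w_k\|^2+a_k-a_{k+1}$. This gives (8). Adding (6) at $k$ and $k+1$ turns (7) into
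$$a_{k+1}(u_k+2u_{k+1}-\gamma_{k+2})=a_k(\gamma_{k+1}-u_k-b_k),$$
which is (9). ∎

From now on, constants in $O(\cdot)$ are absolute, and "small" means smaller than a suitable absolute constant. Put
$$\Pi(u,v)=u^2v^2+2(u-v)^2,\qquad B_k=\frac{a_k}{\Pi(u_k,u_{k+1})},\qquad \ell_k=\varepsilon_{k+1}+\varepsilon_{k+2}+b_k.$$

**Lemma 2.** *Let (9) hold with $a_k>0$. Suppose that $u_k,u_{k+1},u_{k+2}=1+O(\delta)$, and that $\varepsilon_{k+1},\varepsilon_{k+2},b_k$ are nonnegative and $O(\delta)$. If $\delta$ is small, then $a_{k+1}>0$ and*
$$\log\frac{B_{k+1}}{B_k}=-\ell_k+O\big(\delta|\xi_kp_k|+p_k^2+\delta\ell_k\big),\tag{10}$$
$$\frac{a_{k+1}-a_k}{B_k}=2u_k^3p_k+6\xi_k^2p_k-\ell_k+O\big(\delta^2|\xi_kp_k|+p_k^2+\delta\ell_k\big).\tag{11}$$

**Proof.** We drop the index $k$ from $u,\xi,p,\ell$. By (9),
$$\frac{a_{k+1}}{a_k}-1=\frac{2p}{u+2\xi}-\ell+O(p^2+\delta\ell).\tag{12}$$
Direct expansion gives
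$$\Pi(u,u+\xi)=u^3(u+2\xi)+(u^2+2)\xi^2=(u+2\xi)\big(u^3+3\xi^2+O(\delta\xi^2)\big),$$
$$\partial_1\Pi(u,u+\xi)=2u^3+4(u^2-1)\xi+2u\xi^2=2u^3+O(\delta|\xi|).$$
Multiplying (12) by $\Pi(u,u+\xi)=1+O(\delta)$ and using the first expansion proves (11).

By symmetry, $\Pi(u_{k+1},u_{k+2})=\Pi(u+p,u+\xi)$. The two expansions therefore give
$$\log\frac{\Pi(u_{k+1},u_{k+2})}{\Pi(u_k,u_{k+1})}=\frac{2p}{u+2\xi}+O(\delta|\xi p|+p^2).$$
Estimate (12) remains true with $\log(a_{k+1}/a_k)$ on its left side. Subtracting the last display from it gives (10). ∎

## 3. Convergence on the Set of Uniformly Convex Functions

In this section $\delta=\kappa-1$, and (4) is assumed. We use the relation
$$g_{k+1}=(I-s_kH_k)g_k,\qquad H_k=\int_0^1\nabla^2f(x_k+t\Delta_k)\,dt.\tag{13}$$

Lemmas 3 and 4 treat the main case, in which $\delta$ is small, $\varepsilon\le4\delta$ and $g_1\ne0$. In this case we change units. We replace $f$ by $2(f-\min f)/m$, and multiply $g_k,\gamma_k,u_k$ by $2/m$. The points $x_k$ and the numbers $\varepsilon_k$ are kept. The Hessian now lies between $2I$ and $(2+2\delta)I$. The first two relations in (5) and the identities (6)–(9) remain valid.

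Put $\omega_k=\|w_k\|/\|\Delta_k\|$.

**Lemma 3.** *In the main case, for $k\ge1$ we have $g_k\ne0$ and*
$$u_k=1+O(\delta),\quad \omega_k=O(\delta),\quad 4f_k=a_k(1+O(\delta)),\quad b_k=\omega_k^2(1+O(\delta)).\tag{14}$$
*For $k\ge2$,*
$$|p_k|=O(\delta)(\omega_{k-1}+\omega_k),\qquad \xi_k^2\le\frac{4\delta^2}{\varepsilon}\,\ell_{k-1}.\tag{15}$$

**Proof.** First, $u_k=\gamma_k/(2-\varepsilon_k)=1+O(\delta)$. Then (13) gives $\|g_{k+1}+g_k\|=O(\delta)\|g_k\|$. Hence no gradient vanishes, and $\omega_k=O(\delta)$. The third estimate in (14) follows from
$$\frac{\|g_k\|^2}{4+4\delta}\le f_k\le\frac{\|g_k\|^2}{4}.$$
The fourth follows from (8), whose left side is $(2+O(\delta))\|w_k\|^2$.

Let $h=f-\|\cdot\|^2$ and $R(x,y)=h(y)-h(x)-\nabla h(x)^T(y-x)$. Then $\|\nabla^2h\|\le2\delta$ and $\Gamma=2+2R/\|y-x\|^2$. Moreover,
$$\nabla_xR=-\nabla^2h(x)(y-x),\qquad \nabla_yR=\nabla h(y)-\nabla h(x).$$
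Thus the gradient of $\Gamma$ is $O(\delta/\|y-x\|)$. On the segment from $(x_{k-1},x_k)$ to $(x_{k+1},x_{k+2})$ we have $\|y-x\|=\sqrt{a_k}\,(1+O(\delta))$. It follows that
$$|\gamma_{k+2}-\gamma_k|=O(\delta)(\omega_{k-1}+\omega_k).$$
In the new units, $u_k=\gamma_k/(\alpha(1+m\gamma_k/2))$. This is a $1$-Lipschitz function of $\gamma_k$, which proves the bound on $p_k$.

Finally, write $\gamma_k=2+2\delta(1-z_k)$ with $z_k\in[0,1]$. Since $\mu$ is affine,
$$\varepsilon_k=(1-z_k)\mu(M)+z_k\varepsilon\ge z_k\varepsilon.$$
Therefore
$$\xi_k^2\le4\delta^2(z_{k+1}-z_k)^2\le4\delta^2(z_k+z_{k+1})\le4\delta^2\ell_{k-1}/\varepsilon.\qquad∎$$

By (14), Lemma 2 applies for all $k\ge1$. We need a second almost conserved quantity, which limits how fast the orbit can turn. Put
$$E_k=2f_k+2f_{k+1}-a_k,\qquad \Theta(u)=\int_1^u2(v-1)v^3\,dv,$$
$$Y_k=\frac{E_k}{B_k}-\Theta(u_k)-\Theta(u_{k+1}).$$

**Lemma 4.** *In the main case, for $k\ge1$ we have $Y_k=O(\delta)$ and*
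$$Y_{k+1}-Y_k=b_k+O\big(\delta^2|\xi_kp_k|+p_k^2+\delta\ell_k\big).\tag{16}$$

**Proof.** By (14), $a_{k+1}=a_k(1+O(\delta))$ and $E_k=O(\delta)B_k$. Hence $Y_k=O(\delta)$. By (7),
$$E_{k+1}-E_k=(u_k-1)(a_{k+1}-a_k)+b_ka_k.\tag{17}$$
Let $\rho_k$ denote the expression inside $O(\cdot)$ in (16). Then (11), (10) and Taylor's theorem give, respectively,
$$\frac{E_{k+1}-E_k}{B_k}=2(u_k-1)u_k^3p_k+b_k+O(\rho_k),$$
$$\frac{E_{k+1}}{B_{k+1}}-\frac{E_{k+1}}{B_k}=O(\delta)\left|\frac{B_{k+1}}{B_k}-1\right|=O(\rho_k),$$
$$\Theta(u_{k+2})-\Theta(u_k)=2(u_k-1)u_k^3p_k+O(p_k^2).$$
Add the first two relations and subtract the third. ∎

**Theorem 1.** *There are absolute constants $c,C_1>0$ with the following property. Let (4) hold, and let $\kappa-1\le c\,\varepsilon^{1/7}$. Then, for every $n$, every $f\in\mathcal F(m,M)$ and every $x_0$, the method of Section 2 satisfies*
$$\|g_k\|\le C_1\exp\big(-\mu(M)k/2\big)\,\|g_0\|.\tag{18}$$

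**Proof.** We take $c$ small. Then $\delta\le c$ is small as well. Since $2\alpha M<2$, relation (13) gives $\|g_1\|\le\|g_0\|$. We may assume $g_1\neq0$.

Suppose first that $\varepsilon>4\delta$. In the original units, for $k\ge1$,
$$s_kM\le(2-\varepsilon)(1+\delta)\le2-\varepsilon/2,\qquad s_km\ge1/\kappa\ge\varepsilon/2.$$
By (13), $\|g_{k+1}\|\le(1-\varepsilon/2)\|g_k\|$, and (18) follows.

Now consider the main case. Fix $K\ge3$. With all sums taken over $2\le k<K$, put
$$L=1+\sum\ell_k,\qquad W=\sum b_k,\qquad P=\sum p_k^2,\qquad X=\sum|\xi_kp_k|.$$
Lemmas 3 and 4 give
$$P=O\big(\delta^2(W+\delta^2)\big),\qquad W=O(\delta L+\delta^2X+P).$$
Insert the second bound into the first and absorb the term $O(\delta^2P)$. This yields
$$P=O\big(\delta^3(L+\delta X)\big).\tag{19}$$

The hypothesis $\delta^7\le c^7\varepsilon$, together with (15) and $\ell_1\le1$, gives $\sum\xi_k^2\le4c^7\delta^{-5}L$. By the Cauchy–Schwarz inequality and (19),
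$$(\delta X)^2\le\delta^2P\sum\xi_k^2=O\big(c^7L(L+\delta X)\big).$$
Thus $\delta X=O(c^{7/2}L)$, and then $P=O(\delta^3L)$. Summing (10), we obtain for small $c$
$$\log\frac{B_K}{B_2}=1-L+O(\delta X+P+\delta L)\le1-\frac L2.\tag{20}$$
Finally, $L\ge2(K-2)\mu(M)$, $\|g_k\|^2=B_k(1+O(\delta))$ and $\|g_2\|=O(\|g_1\|)$. These facts and (20) prove (18). ∎

## 4. Cycles on the Set of Uniformly Convex Functions

We recall two classical results.

**Proposition 2** (Whitney; see [12], Chapter VI). *Let $S\subset\mathbb R^2$ be finite and let $\eta>0$. Suppose that numbers $h_x$ and vectors $v_x$ satisfy*
$$\|v_y-v_x\|\le\eta\|y-x\|,\qquad |h_y-h_x-v_x^T(y-x)|\le\eta\|y-x\|^2\qquad(x,y\in S).$$
*Then there is $h\in C^\infty(\mathbb R^2)$ with $h(x)=h_x$ and $\nabla h(x)=v_x$ on $S$, and with $\|\nabla^2h\|=O(\eta)$ everywhere.*

The usual statement gives a function whose gradient is $O(\eta)$-Lipschitz. To make it smooth, mollify it and restore the finitely many values and gradients with arbitrarily small bump functions.

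**Proposition 3** (Poincaré–Miranda; see [13]). *Let $\Phi_1,\Phi_2$ be continuous on a closed rectangle. Suppose that $\Phi_1$ is positive on one vertical side and negative on the other, and that the same holds for $\Phi_2$ on the horizontal sides. Then $\Phi_1$ and $\Phi_2$ have a common zero.*

In this section we use the notation
$$\lambda=\frac{m+M}2,\qquad \delta=\mu(\lambda)^{1/7},\qquad \chi=\delta\,\frac{\kappa+1}{\kappa-1}.$$
Under (4), with $\kappa>1$, we have $\varepsilon/2<\delta^7\le\varepsilon$ and $\delta\le\chi$.

**Lemma 5.** *There is an absolute constant $\chi_0>0$ with the following property. If (4) holds and $\chi\le\chi_0$, then there are a $C^\infty$ function $f\in\mathcal F(m,M)$ on $\mathbb R^2$ and a starting point for which $(x_k)_{k\ge1}$ is periodic, with least period $3\delta^{-4}+O(1)$.*

**Proof.** We seek $f=\lambda F/2$ with $\nabla^2F=2I+O(\delta)$. Since
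$$[m,M]=[\lambda(1-\delta/\chi),\ \lambda(1+\delta/\chi)],$$
such an $f$ belongs to $\mathcal F(m,M)$ when $\chi$ is small.

We work in the units of $F$. The first step then has step size $\alpha\lambda$. The later steps are governed by
$$\frac{\gamma_k}{u_k}=\alpha\Big(1+\frac{\lambda\gamma_k}2\Big)=2-\varepsilon_k.\tag{21}$$
By (4), $\delta^7>\alpha(M-\lambda)=\alpha\lambda\delta/\chi$. Therefore
$$\alpha\lambda<\chi\delta^6,\qquad \alpha=2-\delta^7-\alpha\lambda=2+O(\delta^6).\tag{22}$$

*Step 1: the step sizes.* Choose an odd integer $\nu$ with $|\nu-\delta^{-4}|\le1$. Put
$$N=3\nu,\qquad \tau=\pi/N,\qquad \theta_k=k\pi/\nu,\qquad \phi(\theta)=\cos\theta-\sin3\theta.$$
For $(\zeta_1,\zeta_2)\in[1,3]^2$, define $r_1,r_2>0$ by
$$24\pi r_1r_2^2=\zeta_1,\qquad 24\pi r_1^2r_2^2=\zeta_2,$$
and set
$$u_k=1+\delta\big(r_1\sin2\theta_k+(-1)^kr_2\,\phi(\theta_k)\big).$$
This sequence is $\nu$-periodic, because $\nu$ is odd and $\phi(\theta+\pi)=-\phi(\theta)$. By Taylor's theorem,
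$$\begin{aligned}\xi_k^2&=4\delta^2r_2^2\phi(\theta_k)^2+O(\delta^6),\\ p_k&=\frac{2\pi\delta}\nu\big(2r_1\cos2\theta_k+(-1)^kr_2\phi'(\theta_k)\big)+O(\delta^9).\end{aligned}\tag{23}$$
In particular, $p_k=O(\delta^5)$.

Define $\gamma_k$ and $\varepsilon_k$ by (21). From (22),
$$\gamma_k=\frac{\alpha u_k}{1-\alpha\lambda u_k/2}=2+O(\delta),\qquad \varepsilon_k=\delta^7+\alpha\lambda\Big(1-\frac{\gamma_k}2\Big)=\delta^7(1+O(\chi)).$$

*Step 2: two closing conditions.* Put $b_k=\tau^2$ and $a_0=\Pi(u_0,u_1)$, and define $a_1,\dots,a_\nu$ by (9). Then $\ell_k=2\delta^7+O(\chi\delta^7)$, and Lemma 2 applies. By (10), each increment of $\log B_k$ is $O(\delta^7)$. Hence $B_k=1+O(\delta^3)$ and $a_k=1+O(\delta)$ for $0\le k\le\nu$. Now (11) gives
$$a_{k+1}-a_k=2u_k^3p_k+6\xi_k^2p_k-2\delta^7+O(\chi\delta^7).\tag{24}$$

With sums over $0\le k<\nu$, consider the continuous functions of $(\zeta_1,\zeta_2)$
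$$\Phi_1=\sum(a_{k+1}-a_k),\qquad \Phi_2=\sum\big((u_k-1)(a_{k+1}-a_k)+\tau^2a_k\big).$$
For a fixed polynomial $Q$, periodicity gives
$$\sum Q'(u_k)p_k=\sum\big(Q(u_{k+2})-Q(u_k)+O(p_k^2)\big)=O(\delta^6).$$
So the first term of (24) contributes $O(\delta^6)$ to each of $\Phi_1$ and $\Phi_2$.

For a fixed smooth function $\psi$,
$$\frac\pi\nu\sum\psi(\theta_k)=\int_0^\pi\psi+O(1/\nu),\qquad \frac\pi\nu\sum(-1)^k\psi(\theta_k)=O(1/\nu).$$
We also have $\int_0^\pi\phi^3\phi'=0$ and
$$\phi^2=1+\tfrac12\cos2\theta-\tfrac12\cos6\theta-\sin2\theta-\sin4\theta.$$
Using these facts and (23), we obtain $\sum(u_k-1)=O(\delta)$ and
$$6\sum\xi_k^2p_k=96\,\delta^3r_1r_2^2\int_0^\pi\phi^2\cos2\theta\,d\theta+O(\delta^7)=\zeta_1\delta^3+O(\delta^7),$$
$$6\sum(u_k-1)\xi_k^2p_k=48\,\delta^4r_1^2r_2^2\int_0^\pi\phi^2\sin4\theta\,d\theta+O(\delta^8)=-\zeta_2\delta^4+O(\delta^8).$$
Since $\nu\tau^2=\pi^2/(9\nu)$, it follows that
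$$\Phi_1=\delta^3\big(\zeta_1-2+O(\chi)\big),\qquad \Phi_2=\delta^4\big(\pi^2/9-\zeta_2+O(\chi)\big).$$
Both $2$ and $\pi^2/9$ lie in $(1,3)$. For small $\chi$, Proposition 3 gives parameters with $\Phi_1=\Phi_2=0$. We fix these parameters.

*Step 3: the orbit.* Since $\Phi_1=0$, the sequence $a_k$ extends $\nu$-periodically, and (9) holds for all $k$. Put $f_0=0$ and define $f_k$ by (6). By Lemma 1, (7) holds with $b_k=\tau^2$. The increments of $f_k$ are periodic, so summing (7) over a period gives
$$4(f_\nu-f_0)=\Phi_1+\Phi_2=0.$$
Thus $f_k$ is $\nu$-periodic.

Identify $\mathbb R^2$ with $\mathbb C$. Fix any $x_1$, and for all integers $k$ define
$$\Delta_k=(-1)^k\sqrt{a_k}\,e^{ik\tau},\qquad x_{k+1}=x_k+\Delta_k,\qquad g_k=-u_k\Delta_k.$$
Then $\Delta_{k+\nu}=e^{4\pi i/3}\Delta_k$. Hence any $N$ consecutive increments sum to zero, and $(x_k,g_k,f_k)$ is $N$-periodic.

*Step 4: interpolation.* Both $a_{k+1}-a_k$ and $p_k$ are $O(\delta^5)=O(\delta\tau)$. Consequently,
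$$w_k=(-1)^ke^{ik\tau}\big(\sqrt{a_k}-\sqrt{a_{k+1}}\,e^{i\tau}\big)=(-1)^ke^{ik\tau}\big(-i\tau+O(\delta\tau)\big),$$
$$g_{k+2}-g_k=(-1)^ke^{ik\tau}\big(u_k\sqrt{a_k}-u_{k+2}\sqrt{a_{k+2}}\,e^{2i\tau}\big)=2w_k+O(\delta\tau).$$
By (8),
$$f_{k+2}-f_k-g_k^Tw_k=\tfrac12\big(\tau^2a_k+u_k\|w_k\|^2\big)=\|w_k\|^2+O(\delta\tau^2).$$
In terms of $h_k=f_k-\|x_k\|^2$ and $v_k=g_k-2x_k$, the last two relations say that
$$v_{k+2}-v_k=O(\delta\tau),\qquad h_{k+2}-h_k-v_k^Tw_k=O(\delta\tau^2).\tag{25}$$

Since $N$ is odd, any two different indices modulo $N$ can be written, in some order, as $k$ and $k+2j$ with $1\le j<N/2$. Summing the formula for $w_k$ and using $j\tau<\pi/2$, we get
$$\|x_{k+2j}-x_k\|=\tau\,\frac{\sin j\tau}{\sin\tau}+O(\delta j\tau)\ge\frac{j\tau}2.\tag{26}$$
In particular, the $N$ points are distinct.

Summing (25) along the same chain gives $v_{k+2j}-v_k=O(\delta j\tau)$. It also shows that the first-order Taylor remainder of the data $(h,v)$ between these two points, based at either of them, is $O(\delta j^2\tau^2)$. By (26), Proposition 2 applies with $\eta=O(\delta)$ and provides a function $h$. Then $F=\|\cdot\|^2+h$ is smooth and satisfies
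$$F(x_k)=f_k,\qquad \nabla F(x_k)=g_k,\qquad \nabla^2F=2I+O(\delta).$$
By (6) and (21), the method follows the orbit once it reaches $x_1$ with acceleration parameter $\gamma_1$.

*Step 5: the first iteration.* By (22), the map $x\mapsto x_1+\alpha\lambda\nabla F(x)$ is a contraction. Let $\bar x$ be its fixed point, so that the first step takes $\bar x$ to $x_1$. Since $\|g_1\|=1+O(\delta)$, the distance $\rho=\|\bar x-x_1\|$ satisfies $0<\rho=O(\delta^6)$.

Fix a smooth function $\varphi$ that equals $1$ near the origin and vanishes outside the ball of radius $1/2$. Add $y\rho^2\varphi((x-\bar x)/\rho)$ to $F$, where $y\in\mathbb R$. By (26), the support of this term contains no point of the orbit. The term leaves $\nabla F(\bar x)$ unchanged and changes $\Gamma(\bar x,x_1)$ by $-2y$.

Both $\Gamma(\bar x,x_1)$ and $\gamma_1$ are $2+O(\delta)$, so some $y=O(\delta)$ makes them equal. The Hessian remains $2I+O(\delta)$, and $\bar x$ is the required starting point. ∎

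When $\varepsilon$ is not small, a cycle of length four, of the kind used in [5], is enough.

**Lemma 6.** *If (4) holds and $\kappa\ge48/\varepsilon$, then the method enters a cycle of length four on some $C^\infty$ function in $\mathcal F(m,M)$ of one variable.*

**Proof.** Put $\vartheta=2-\varepsilon\in(1,2)$. For $0\le q<1$, let
$$\hat\gamma(q)=2(1+q)/\vartheta+q^2\in[1,5],$$
and consider the equation
$$\alpha\big(1+m\hat\gamma(q)\big)(1+\vartheta q)=q\,(2+2q+\vartheta q^2).\tag{27}$$
At $q=0$ the left side is the larger one. Since $5m\le M$, the left side is always below $2+2\vartheta=4+\vartheta-\varepsilon$. The right side equals $4+\vartheta$ at $q=1$ and has derivative at most $12$ on $[0,1]$. Hence (27) has a root $q\in(0,1-\varepsilon/12]$.

Put $R=(1+q)/(1-q)$ and $G=(1+R)/\vartheta$. Then $1<G\le24/\varepsilon$. Choose a smooth even function $F$ with
$$F''=1\ \text{ for }|x|\ge1,\qquad 1\le F''\le2G,\qquad F'(1)=G.$$
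Then $f=mF\in\mathcal F(m,M)$.

Since $2\alpha m<2/\kappa<1$, we may start at $x_0=1+2\alpha mG/(1-2\alpha m)$. This gives $x_1=1$ and $\gamma_1=m$. Next, $x_2=1-\vartheta G=-R$, and
$$\gamma_2=m\,\frac{4GR+(R-1)^2}{(1+R)^2}=m\hat\gamma(q).$$
The following step has length $\alpha(1+m\hat\gamma)(G+R-1)/\hat\gamma$, which equals $R-1$ by (27). Thus $x_3=-1$ and $\gamma_3=m$. Since $f$ is even, the iterates repeat the pattern $1,-R,-1,R$. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let (4) hold, let $\kappa-1\ge C\varepsilon^{1/7}$ and let $n\ge2$. Then there are a $C^\infty$ function $f\in\mathcal F(m,M)$ on $\mathbb R^n$ and a starting point for which the method of Section 2 generates a nonconstant periodic sequence $(x_k)_{k\ge1}$.*

**Proof.** Put $\varepsilon_*=(\chi_0/2)^7$, and choose $C\ge4/\chi_0$ with $C\varepsilon_*^{1/7}\ge48/\varepsilon_*$. If $\varepsilon\le\varepsilon_*$, then
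$$\chi=\delta+\frac{2\delta}{\kappa-1}\le\varepsilon_*^{1/7}+\frac2C\le\chi_0,$$
and Lemma 5 applies. If $\varepsilon>\varepsilon_*$, then $\kappa\ge48/\varepsilon$, and Lemma 6 applies. In either case, add $m\|x'\|^2/2$ in the remaining variables $x'$ and start them at zero. ∎

## 5. Convergence on the Set of Strictly Convex Quadratics

The cycles above cannot be detected on quadratics. The next statement is a routine adaptation of Raydan's argument [3], included to explain assumption (4).

**Proposition 4.** *If (4) holds, the method converges on every quadratic in $\mathcal F(m,M)$, whatever the value of $\kappa$. If $\mu(m)>0>\mu(M)$, it diverges on some quadratic in $\mathcal F(m,M)$.*

**Proof.** Assume (4). Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian, and let $y_i^k$ be the coordinates of $g_k$ in an orthonormal eigenbasis. By (1), $\gamma_k$ is the Rayleigh quotient at $g_{k-1}$. Choose $\eta>0$ with $\alpha(1+M)(1+\eta)<2$.

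We show by induction on $i$ that $y_i^k\to0$. Suppose that $S_k=\sum_{j<i}(y_j^k)^2\to0$. At each $k\ge1$ there are two cases.

1. If $S_{k-1}\le\eta(y_i^{k-1})^2$, then $\gamma_k\ge\lambda_i/(1+\eta)$. Hence $1/\kappa\le s_k\lambda_i\le\alpha(1+M)(1+\eta)$, and $|y_i^{k+1}|\le r|y_i^k|$ for a fixed $r<1$.
2. Otherwise, $|y_i^{k+1}|\le4\kappa^2|y_i^{k-1}|\le4\kappa^2\sqrt{S_{k-1}/\eta}$.

Thus $|y_i^{k+1}|\le r|y_i^k|+o(1)$, which completes the induction.

For the second claim, take $\lambda\in[m,M]$ slightly above $2/\alpha-1$, with $\alpha\lambda\le2(1-\sigma)$ and $2\alpha\lambda\ne1$. On $f=\lambda\|x\|^2/2$ with $x_0\ne0$, Proposition 1 gives $x_1\ne0$ and $x_{k+1}=(\mu(\lambda)-1)x_k$ for $k\ge1$. Since $\mu(\lambda)<0$, the iterates diverge. ∎

## 6. Comparison Results

By Theorem 2, for every $\kappa>1$ the method cycles for some choice of $\alpha,m,M$ satisfying (4). We now show that this requires both a second dimension and the function-value parameter (1).

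**Theorem 3.** *There is an absolute constant $c_0>0$ such that (4) and $\kappa-1\le c_0$ imply (18), with an absolute constant $C_1$, in each of the following cases:*

1. *$n=1$;*
2. *$n$ is arbitrary, and $\Gamma$ is replaced by $\Gamma^{BB}$ in Step 4 of the method.*

**Proof.** Let $\delta=\kappa-1$. The case $\varepsilon>4\delta$ is treated as in Theorem 1. In the main case we use the units and sums of Section 3.

*Case 1.* Consecutive increments have opposite signs. Hence, by (12),
$$\omega_k=\big|\sqrt{a_{k+1}/a_k}-1\big|=O(|p_k|+\ell_k).$$
The first bound in (15) gives $\sum|p_k|=O(\delta)\big(\sum|p_k|+L\big)$, so $\sum|p_k|=O(\delta L)$. Thus $\delta X+P=O(\delta^2L)$, and (20) follows.

*Case 2.* The estimates (14) and the identity (17) remain true, since their proofs use only $\gamma_k\in[2,2+2\delta]$. The quotient $\Gamma^{BB}$ is symmetric, and its gradient is $O(\delta/\|y-x\|)$. Comparing its values at $(x_k,x_{k-1})$ and $(x_k,x_{k+1})$ gives $|\xi_k|=O(\delta\omega_{k-1})$ for $k\ge2$. Therefore
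$$\sum\xi_k^2=O\big(\delta^2(W+\delta^2)\big).\tag{28}$$
The definition of $\gamma_{k+1}$ now reads
$$2\gamma_{k+1}a_k=2u_ka_k+u_{k+1}(a_k+a_{k+1}-\|w_k\|^2),$$
or equivalently
$$\frac{a_{k+1}}{a_k}=1+\frac{2\xi_k}{u_{k+1}}-2\varepsilon_{k+1}+\omega_k^2.$$
For $\tilde B_k=a_k/u_k^2$, this gives
$$\log\frac{\tilde B_{k+1}}{\tilde B_k}=-2\varepsilon_{k+1}+O(b_k+\xi_k^2+\delta\varepsilon_{k+1}),\tag{29}$$
$$\frac{a_{k+1}-a_k}{\tilde B_k}=2u_k\xi_k+O(b_k+\xi_k^2+\varepsilon_{k+1}).$$
Put $\tilde Y_k=E_k/\tilde B_k-\int_1^{u_k}2(v-1)v\,dv$, so that $\tilde Y_k=O(\delta)$. Combining the last two estimates with (17), as in Lemma 4, yields
$$\tilde Y_{k+1}-\tilde Y_k=b_k+O(\xi_k^2+\delta b_k+\delta\varepsilon_{k+1}).$$
Let $\tilde L=1+2\sum\varepsilon_{k+1}$. Summing the last relation and using (28) gives $W=O(\delta\tilde L)$. Summing (29) then gives $\log(\tilde B_K/\tilde B_2)\le1-\tilde L/2$, and we conclude as in Theorem 1. ∎

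Table 1 collects the results.

**Table 1.** Global convergence under assumption (4), with $\varepsilon=2-\alpha(1+m)$.

| Functions | Parameter | Always converges if | Can cycle if |
|---|---|---|---|
| Quadratics | $\Gamma=\Gamma^{BB}$ | any $\kappa$ | never |
| $\mathcal F(m,M)$, $n\ge2$ | $\Gamma$ | $\kappa-1\le c\,\varepsilon^{1/7}$ | $\kappa-1\ge C\varepsilon^{1/7}$ |
| $\mathcal F(m,M)$, $n=1$ | $\Gamma$ | $\kappa-1\le c_0$ | $\kappa\ge48/\varepsilon$ |
| $\mathcal F(m,M)$, any $n$ | $\Gamma^{BB}$ | $\kappa-1\le c_0$ | not studied here |

## 7. Conclusions

We studied HmodADS with backtracking along $-\alpha g_k$, in the range $\alpha(1+M)<2$. In dimension at least two, the largest $\kappa-1$ that guarantees convergence on uniformly convex functions is of order $(2-\alpha(1+m))^{1/7}$. Thus the linear condition (3) can be relaxed to a seventh root, and no smaller exponent is possible. In particular, the unrestricted convergence statement of [1] fails even for condition numbers arbitrarily close to one. Replacing the function-value parameter by the Barzilai–Borwein quotient removes this failure for $\kappa\le1+c_0$.

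We have not computed the constants $c$, $C$ and $c_0$, so the gain over (3) is established for small $\varepsilon$. The exact boundary of the region and the range $\alpha(1+m)\ge2$ remain open.
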